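\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\boxedtxt}[1]{\begin{center}\fbox{\begin{minipage}{0.95\linewidth}#1\end{minipage}}\end{center}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xbar}{\overline{x}}
\newcommand{\ybar}{\overline{y}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\SG}{S_{G_{\varepsilon\varphi}}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{eg}[thm]{Example}

\title{Lagrange Multipliers and Exact Regularization for Noncoercive Monotone Variational Inequalities}
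\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A monotone variational inequality in $\R^n$ can be regularized by adding $\eps\varphi$ to its dual gap function, or by adding $\eps\partial\varphi$ to its operator. For coercive operators, Charitha, Dutta and Luke proved that the first regularization is exact if and only if a Lagrange multiplier exists. We prove this whenever the recession cone of the solution set is a subspace, in particular whenever the solution set is bounded. Every closed convex set without this property is, after two coordinates are added, the solution set of a counterexample. Under the same hypothesis we determine the threshold of exactness, and we show that exactness is a local property, certified by at most $n$ values of the operator at points arbitrarily close to the solution. We also treat the second regularization for arbitrary multipliers and nonsmooth $\varphi$. For paramonotone operators it is exact with the same threshold. For general monotone operators and strongly convex $\varphi$, a multiplier gives the error bound $O(\sqrt{\eps})$, and this order is attained.
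\end{abstract}

\section{Introduction.}

Let $\Omega\subset\R^n$ and $F:\Omega\to\R^n$. The variational inequality with these data is the following problem:
\boxedtxt{find $\xbar\in\Omega$ such that
\begin{equation}\tag{VI}\label{e:VI}
\ip{F(\xbar)}{y-\xbar}\ge0\qquad\forall y\in\Omega.
\end{equation}}
We write $S_0$ for its solution set, and we are interested in its regularization by a convex function $\varphi$. The following properties of $F$ will play a role.

\begin{defn}[monotone, paramonotone and coercive mappings]
$F$ is \emph{monotone} if $\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in\Omega$. It is \emph{paramonotone} if, in addition, equality holds only when $F(x)=F(y)$. It is \emph{coercive} if for each $x_0\in\Omega$ there is $\gamma>0$ with
\[
\liminf_{x\in\Omega,\ \|x\|\to\infty}\frac{\ip{F(x)}{x-x_0}}{\|x\|^\gamma}>0 .
\]
\end{defn}

The next assumption is in force throughout.
\boxedtxt{\begin{assumption}\label{a:basic}~
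\begin{enumerate}[(i)]
\item $\Omega$ is a nonempty closed convex set, and $F$ is continuous and monotone on it.
\item $\varphi:\R^n\to\R\cup\{+\infty\}$ is convex, lower semicontinuous and finite on $\Omega$, and $\ri\Omega\cap\ri\dom\varphi\ne\emptyset$.
\end{enumerate}
\end{assumption}}
The condition on relative interiors holds if $\dom\varphi=\R^n$, and also if $\dom\varphi=\Omega$.

The \emph{dual gap function}
\[
G(x)\equiv\sup_{y\in\Omega}\ip{F(y)}{x-y}\qquad(x\in\R^n)
\]
is convex, lower semicontinuous and nonnegative on $\Omega$, and $S_0=\{x\in\Omega\mid G(x)=0\}$ \cite[Theorem 2.3.5]{FP}. Charitha, Dutta and Luke \cite{CDL} compare two regularizations with parameter $\eps>0$. One acts on the dual gap function:
\begin{equation}\tag{$\mathcal P_{G_{\eps\varphi}}$}\label{e:PG}
\underset{x\in\Omega}{\text{minimize}}\ \ G(x)+\eps\varphi(x).
\end{equation}
The other, which we call \emph{direct}, acts on the operator:
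\boxedtxt{find $x\in\Omega$ and $v\in\partial\varphi(x)$ such that
\begin{equation}\tag{GVI$_\eps$}\label{e:GVI}
\ip{F(x)+\eps v}{y-x}\ge0\qquad\forall y\in\Omega.
\end{equation}}
As in \cite{CDL}, the sets of solutions $x$ are denoted by $\SG$ and $S_\eps$, respectively. We also put $S_\varphi\equiv\argmin_{S_0}\varphi$ and $\varphi^*\equiv\inf_{S_0}\varphi$, and we write $N_\Omega$ for the normal cone.

\begin{defn}[exactness and Lagrange multipliers, after \cite{CDL}]
The regularization \eqref{e:PG} is \emph{exact} if $\emptyset\ne\SG\subset S_0$ for all sufficiently small $\eps>0$. A \emph{Lagrange multiplier} at $\xbar\in S_\varphi$ is a number $\lambda\ge0$ with
\begin{equation}\label{e:mult}
0\in\partial\varphi(\xbar)+\lambda\,\partial G(\xbar)+N_\Omega(\xbar).
\end{equation}
\end{defn}

Friedlander and Tseng \cite{FT} showed that, for convex programs, exact regularization amounts to the existence of a multiplier. The main result of \cite{CDL} (Theorem 17 in the arXiv version) carries this over to \eqref{e:PG} for coercive $F$. For the direct regularization, that theorem gives $S_0\cap S_\eps\subset S_\varphi$, with equality when $0$ is a multiplier. It draws no conclusion about $S_\eps$ from a positive multiplier.

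Coercivity excludes a basic source of monotone problems. Consider the Karush--Kuhn--Tucker system of a differentiable convex program $\min\{f(\xi)\mid h(\xi)\le0\}$, for which $F(\xi,\eta)=(\nabla f(\xi)+\sum_j\eta_j\nabla h_j(\xi),-h(\xi))$ and $\eta\ge0$. If $h_j(\xi_0)\ge0$ for some $j$ and $\xi_0$, then $F$ is not coercive, as one sees by fixing $\xi=\xi_0$ and letting $\eta_j\to\infty$. The solution set, however, is nonempty and bounded as soon as the program has a Slater point and a nonempty bounded set of minimizers. We replace coercivity by a condition on the solution set alone.
\boxedtxt{\begin{assumption}\label{a:rec}
$S_0$ is nonempty, and its recession cone $S_0^\infty$ is a linear subspace.
\end{assumption}}
Equivalently, $S_0$ is the sum of a nonempty compact convex set and a subspace. Coercivity makes $S_0$ nonempty and bounded \cite[Proposition 16]{CDL}, so it implies Assumption \ref{a:rec}.

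Our main result is Theorem \ref{t:main}. Under Assumption \ref{a:rec} it shows that exactness is equivalent to the existence of a multiplier, and also to a condition on at most $n$ values of $F$ at points arbitrarily close to $\xbar$. It identifies the threshold of exactness. It also shows what a multiplier implies for the direct regularization: exactness with the same threshold if $F$ is paramonotone, and an explicit error bound in general. The hypothesis and the error bound are both sharp. By Theorem \ref{t:optimal}, every closed convex set whose recession cone is not a subspace occurs as the solution set of an exactly regularized problem without a multiplier. By Example \ref{eg:sqrt}, the order of the error bound is attained.

The finite multiplier rule that we use appears in the work of Dempe, Dinh, Dutta and Pandit \cite[Theorems 3.1 and 3.3]{DDDP}. There it is derived from constraint qualifications that do not involve $\varphi$: closedness of a certain cone in $\R^{n+1}$, or a weak basic constraint qualification with $\Omega$ compact. We characterize its validity for each $\varphi$ separately. For compact $\Omega$, its equivalence with \eqref{e:mult} follows from Danskin's formula for $\partial G$, as in \cite{DDDP}; see also \cite{ZWX} for the subdifferential of $G$. The difficulty lies in the noncoercive case, where $G$ can be infinite at points of $\Omega$ arbitrarily close to $S_0$ and almost active indices $y$ can escape to infinity. The general formula for the subdifferential of a supremum \cite{HLZ} then involves these indices as well as normals to $\dom G$. We show that, at a solution, monotonicity and Assumption \ref{a:rec} make both unnecessary.

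Other approaches add regularity to the problem. Bigi and Tomassini \cite{BT} obtain exact penalties on compact sets after relaxing the constraint $G\le0$ by a positive tolerance. Weak sharpness of $S_0$ \cite{MZ} underlies the error bounds of \cite{CDL} and recent complexity analyses such as \cite{DESSS}. Theorem \ref{t:main} uses neither device.

Section \ref{s:sets} contains the main theorem. In Section \ref{s:G} we give a quantitative form of locality and show that Assumption \ref{a:rec} cannot be weakened. Section \ref{s:F} extends the error bound for the direct regularization to problems without a multiplier. Examples are collected in Section \ref{s:eg}.

\section{Solution Sets}\label{s:sets}

\subsection{Basic Facts and Notation}

Define the \emph{threshold}
\[
\eps^*\equiv\sup\{\eps>0\mid S_0\cap\SG\ne\emptyset\}\in[0,\infty],
\]
with $\eps^*=0$ if the set is empty. We use the conventions $1/0=\inf\emptyset=\infty$ and $1/\infty=0$. The first lemma is the elementary part of the theory, and its argument is that of \cite{FT,CDL}.

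\begin{lemma}\label{l:FT}
Let $S_\varphi\ne\emptyset$ and $0<\eps<\infty$. Then $\eps\le\eps^*$ if and only if
\begin{equation}\label{e:pen}
G+\eps(\varphi-\varphi^*)\ge0\quad\text{on }\Omega,
\end{equation}
and in this case $S_0\cap\SG=S_\varphi$. If $\eps<\eps^*$, then $\SG=S_\varphi$. In particular, \eqref{e:PG} is exact if and only if $\eps^*>0$.
\end{lemma}
\begin{proof}
Since $G=0$ on $S_0$, a point of $S_0$ solves \eqref{e:PG} if and only if it belongs to $S_\varphi$ and \eqref{e:pen} holds. If \eqref{e:pen} holds for some $\eps'>\eps$, then $G+\eps(\varphi-\varphi^*)\ge(1-\eps/\eps')G$ on $\Omega$, and the right side is positive off $S_0$. Finally, \eqref{e:pen} is preserved under limits in $\eps$.
\end{proof}

For the direct regularization, let $(x,v)$ solve \eqref{e:GVI}. Monotonicity and convexity give
\begin{equation}\label{e:chain}
\ip{F(y)}{x-y}\le\ip{F(x)}{x-y}\le\eps\ip{v}{y-x}\le\eps\bigl(\varphi(y)-\varphi(x)\bigr)\qquad\forall y\in\Omega.
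\end{equation}
The left side is nonnegative for $y\in S_0$. Hence $\varphi\le\varphi^*$ on $S_\eps$.

For the rest of this subsection we translate a chosen point of $S_0$ to the origin, so that $0\in S_0$. Let $\Gamma\subset\R^n\times\R^n$ be the graph of $F+N_\Omega$, which is maximal monotone \cite[Example 12.48]{VA}. For $z=(y,u)$ and $z'=(y',u')$ put
\[
\pi(z)\equiv\ip{y}{u},\qquad[z,z']\equiv\ip{y}{u'}+\ip{y'}{u}.
\]
Since $\pi(z-\zeta)=\pi(z)+\pi(\zeta)-[z,\zeta]$, maximal monotonicity means that
\begin{equation}\label{e:max}
z\in\Gamma\quad\Longleftrightarrow\quad[z,\zeta]\le\pi(z)+\pi(\zeta)\quad\forall\zeta\in\Gamma.
\end{equation}
We have $S_0=\{y\mid(y,0)\in\Gamma\}$. Thus $0\in\Gamma$, and $\pi\ge0$ on $\Gamma$. We will use the sets
\boxedtxt{\[
Z\equiv\{z\in\Gamma\mid\pi(z)=0\}\qquad\text{and}\qquad D\equiv\{z\mid[z,\zeta]\le\pi(\zeta)\ \ \forall\zeta\in\Gamma\}.
\]}

\begin{lemma}\label{l:Z}~
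\begin{enumerate}[(i)]
\item $D$ is convex, and $Z=\{z\in D\mid\pi(z)=0\}$.
\item If $z^k\in\Gamma$, $t_k\in[0,1]$, $t_kz^k\to w$ and $t_k\pi(z^k)\to0$, then $w\in Z$. In particular, $tZ\subset Z$ for $t\in[0,1]$.
\item If $(y,u)\in Z$, then $\ip{F(y)}{y}=0$ and $u\in F(y)+N_\Omega(0)$.
\item The set $L\equiv\{w\mid\pi(w)=0,\ [w,\zeta]=0\ \forall\zeta\in\Gamma\}$ is a subspace. For $z\in\Gamma$ and $w\in L$ we have $z+w\in\Gamma$ and $\pi(z+w)=\pi(z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i). $D$ is defined by linear inequalities, and the identity follows from \eqref{e:max}.

(ii). For $\zeta\in\Gamma$ we have $[t_kz^k,\zeta]\le t_k\pi(z^k)+\pi(\zeta)$, so $w\in D$. Also $\pi(w)=\lim t_k^2\pi(z^k)=0$.

(iii). Write $u=F(y)+\nu$ with $\nu\in N_\Omega(y)$. Then $\ip{F(y)}{y}\ge0$ because $G(0)=0$, and $\ip{\nu}{y}\ge0$ because $0\in\Omega$. The sum of these numbers is zero, so both vanish. Hence $\ip{\nu}{x}=\ip{\nu}{x-y}\le0$ for all $x\in\Omega$.

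(iv). By (i), $L\subset\Gamma$. So $[w,w']=0$ for $w,w'\in L$, and $\pi$ vanishes on all linear combinations of $w$ and $w'$. This shows that $L$ is a subspace. For $z,\zeta\in\Gamma$ and $w\in L$ we have $\pi(z+w)=\pi(z)$ and $[z+w,\zeta]=[z,\zeta]$. Now apply \eqref{e:max}.
\end{proof}

In Minty's parametrization of $\Gamma$ \cite{Minty}, the inclusion $tZ\subset Z$ is the classical fact that a nonexpansive map is affine on any segment whose endpoints it moves isometrically.

Let $g\equiv G+\iota_\Omega$, where $\iota_\Omega$ is the indicator function of $\Omega$. Then
\begin{equation}\label{e:fitz}
g(x)=\sup_{(y,u)\in\Gamma}\ip{u}{x-y}.
\end{equation}
Indeed, for $x\in\Omega$ the normal part of $u$ contributes a nonpositive term. For $x\notin\Omega$, take for $y$ the projection of $x$ onto $\Omega$, put $u=F(y)+t(x-y)$, and let $t\to\infty$. Formula \eqref{e:fitz} expresses $g$ as a section of the Fitzpatrick function \cite{Fitz}, a point of view developed by Borwein and Dutta \cite{BD}. Since $g(0)=0$, the conjugate $g^*$ is nonnegative.

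The next lemma takes the place of coercivity. The points of $\Gamma$ that represent $g^*(p)$ may go to infinity, but their first moment can be kept bounded. The normalization in the proof is modelled on the closedness criteria of \cite[Section 9]{CA}.

\begin{lemma}[bounded first moments]\label{l:moment}
Let Assumption \ref{a:rec} hold. There is $\kappa_0>0$ with the following property. For each $p\in\dom g^*$ there are points $z_i^k=(y_i^k,u_i^k)\in\Gamma$ and weights $\mu_i^k\ge0$, where $1\le i\le n+2$ and $k\in\mathbb N$, such that $\sum_i\mu_i^k=1$ and
\begin{gather}
\sum_i\mu_i^ku_i^k\to p,\qquad\limsup_k\sum_i\mu_i^k\pi(z_i^k)\le g^*(p),\label{e:rep}\\
\limsup_k\sum_i\mu_i^k\|z_i^k\|\le\kappa_0\bigl(1+\|p\|+g^*(p)\bigr).\label{e:moment}
\end{gather}
\end{lemma}
\begin{proof}
Let $E\equiv\{(u,\pi(y,u))\mid(y,u)\in\Gamma\}\subset\R^{n+1}$. By \eqref{e:fitz} and the biconjugation theorem, the epigraph of $g^*$ is the closure of $\conv E+(\{0\}\times\R_+)$. It therefore suffices to find $\kappa_0$ such that every $(p,\delta)\in\conv E$ has a representation
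\begin{equation}\label{e:comb}
(p,\delta)=\sum_{i=1}^{n+2}\mu_i\bigl(u_i,\pi(z_i)\bigr),\qquad z_i=(y_i,u_i)\in\Gamma,
\end{equation}
as a convex combination with $\sum_i\mu_i\|z_i\|\le\kappa_0(1+\|p\|+\delta)$.

Start from any representation \eqref{e:comb}, which exists by Carath\'eodory's theorem. Write $z_i=\hat z_i+\ell_i$ with $\ell_i\in L$ and $\hat z_i\in L^\perp$, where orthogonality refers to the Euclidean inner product of $\R^{2n}$. Let $L_0\equiv L\cap(\R^n\times\{0\})$, and let $\ell\in L\cap L_0^\perp$ be the component of $\sum_i\mu_i\ell_i$ orthogonal to $L_0$. By Lemma \ref{l:Z}(iv), the points $\hat z_i$ and $\hat z_i+\ell$ belong to $\Gamma$, and $\pi$ takes the value $\pi(z_i)$ at both. The second component of $\ell+\sum_i\mu_i\hat z_i$ is $p$. So the points $\hat z_i+\ell$ give another representation \eqref{e:comb}, with first moment at most
\[
R\equiv\|\ell\|+\sum_i\mu_i\|\hat z_i\|.
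\]

We claim that $R/(1+\|p\|+\delta)$ is bounded over all such data. If not, there is a sequence of data, indexed by $k$, with $(1+\|p_k\|+\delta_k)/R_k\to0$. Along a subsequence,
\[
\ell^k/R_k\to w_0\in L\cap L_0^\perp,\qquad\mu_i^k\hat z_i^k/R_k\to w_i\in L^\perp\quad(i\ge1),\qquad\sum_{i\ge0}\|w_i\|=1 .
\]
For $i\ge1$ and $\zeta\in\Gamma$, the bound $\mu_i^k\pi(\hat z_i^k)\le\delta_k$ and \eqref{e:max} give
\[
0\le\pi(\mu_i^k\hat z_i^k/R_k)\le\delta_k/R_k^2,\qquad[\mu_i^k\hat z_i^k/R_k,\zeta]\le(\delta_k+\pi(\zeta))/R_k .
\]
Passing to the limit, and recalling that $w_0\in L$, we get
\begin{equation}\label{e:rays}
\pi(w_i)=0\quad\text{and}\quad[w_i,\zeta]\le0\qquad\forall\zeta\in\Gamma,\ i\ge0 .
\end{equation}
Since $p_k/R_k\to0$, the sum $w\equiv\sum_{i\ge0}w_i$ has the form $(d,0)$, and so $\pi(w)=0$. By \eqref{e:rays} and Lemma \ref{l:Z}(i), $tw\in Z$ for all $t\ge0$. This means that $d\in S_0^\infty$. Assumption \ref{a:rec} gives $-d\in S_0^\infty$, so $-tw\in Z\subset D$ for all $t\ge0$. Letting $t\to\infty$ yields $[w,\zeta]\ge0$ for all $\zeta\in\Gamma$.

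Consequently all the inequalities in \eqref{e:rays} are equalities, and every $w_i$ lies in $L$. For $i\ge1$ this forces $w_i=0$. Then $w_0=(d,0)$ lies in $L_0\cap L_0^\perp$, so $w_0=0$ too. This contradicts $\sum_i\|w_i\|=1$.
\end{proof}

\subsection{Lagrange Multipliers without Coercivity}

For $\xbar\in S_0$, the indices that are active in the supremum $G(\xbar)$ form the closed set
\[
Y(\xbar)\equiv\{y\in\Omega\mid\ip{F(y)}{y-\xbar}=0\},
\]
which contains $\xbar$. Put $H(\xbar)\equiv\conv F(Y(\xbar))+N_\Omega(\xbar)$. For $y\in Y(\xbar)$ and any $x$ we have $G(x)\ge\ip{F(y)}{x-\xbar}$. Hence
\begin{equation}\label{e:easy}
\conv F(Y(\xbar))\subset\partial G(\xbar)\qquad\text{and}\qquad H(\xbar)\subset\partial g(\xbar).
\end{equation}

\begin{defn}[certificate]
A \emph{certificate} at $\xbar\in S_0$ is a finite family of pairs $(\theta_i,y_i)$, with $\theta_i\ge0$ and $y_i\in Y(\xbar)$, such that
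\begin{equation}\label{e:cert}
0\in\partial\varphi(\xbar)+\sum_i\theta_iF(y_i)+N_\Omega(\xbar).
\end{equation}
Its \emph{weight} is $\lambda\equiv\sum_i\theta_i$. If $\lambda>0$, its \emph{barycenter} is $\ybar\equiv\lambda^{-1}\sum_i\theta_iy_i$.
\end{defn}

Condition \eqref{e:cert} is the optimality condition of \cite[Theorem 3.1]{DDDP}. It can be verified without evaluating $G$.

\begin{propn}\label{p:subdiff}
Let Assumption \ref{a:rec} hold and let $\xbar\in S_0$.
\begin{enumerate}[(i)]
\item $t\,\partial g(\xbar)\subset H(\xbar)$ for every $t\in(0,1)$. Hence $\partial g(\xbar)=\cl H(\xbar)$. If $F(Y(\xbar))$ is compact, then $\partial g(\xbar)=H(\xbar)$.
\item $G$ is finite at some point of $\ri\Omega$.
\item For $\eps>0$, we have $\xbar\in\SG$ if and only if $0\in\eps\,\partial\varphi(\xbar)+\partial g(\xbar)$.
\end{enumerate}
\end{propn}
\begin{proof}
We may assume that $\xbar=0$.

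(i). Let $p\in\partial g(0)$, so that $g^*(p)=0$, and take the sequences of Lemma \ref{l:moment}. By \eqref{e:moment} we may assume that $\mu_i^k\to\mu_i$ and $\mu_i^kz_i^k\to w_i$ for each $i$. By \eqref{e:rep}, the second component of $\sum_iw_i$ is $p$, and $\mu_i^k\pi(z_i^k)\to0$. Fix $t\in(0,1)$ and put
\[
\sigma_i\equiv t\mu_i+\frac{1-t}{n+2}.
\]
These numbers are positive and sum to $1$, and $t\mu_i^k/\sigma_i\le1$ for large $k$. Lemma \ref{l:Z}(ii), applied with the factors $t\mu_i^k/\sigma_i$, shows that $tw_i/\sigma_i\in Z$. Since $t\sum_iw_i=\sum_i\sigma_i(tw_i/\sigma_i)$, we conclude that
\begin{equation}\label{e:lift}
(d,tp)\in\conv Z\quad\text{for some }d\in\R^n .
\end{equation}
Lemma \ref{l:Z}(iii) now gives $tp\in H(0)$. The remaining statements follow from \eqref{e:easy}, because $\partial g(0)$ is closed and the sum of a compact set and a closed set is closed.

(ii). Suppose that $\dom g$ does not meet $\ri\Omega$. Then it lies in a supporting hyperplane of $\Omega$ that does not contain $\Omega$ \cite[Theorem 11.6]{CA}. As $0\in\dom g$, there are $\nu\in\R^n$ and $e\in\Omega$ with
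\[
\ip{\nu}{\cdot}\le0\ \text{ on }\Omega,\qquad\ip{\nu}{\cdot}=0\ \text{ on }\dom g,\qquad\ip{\nu}{e}<0 .
\]
Since $g\ge0$, we have $-2k\nu\in\partial g(0)$ for every $k\in\mathbb N$. By \eqref{e:lift} there is $d_k$ with $(d_k,-k\nu)\in\conv Z\subset D$, that is,
\begin{equation}\label{e:dk}
\ip{d_k}{u}-k\ip{\nu}{y}\le\ip{y}{u}\qquad\forall(y,u)\in\Gamma .
\end{equation}
The term $-k\ip{\nu}{y}$ is nonnegative, so $(d_k,0)\in D$. Lemma \ref{l:Z}(i) then gives $d_k\in S_0$. Taking $(y,u)=(e,F(e))$ in \eqref{e:dk} shows that $\ip{F(e)}{d_k}\to-\infty$.

On the other hand, $\ip{F(e)}{\cdot}$ is bounded above by $\ip{F(e)}{e}$ on $S_0$, so it vanishes on the subspace $S_0^\infty$. Since $S_0$ is the sum of this subspace and a compact set, $\ip{F(e)}{\cdot}$ is bounded on $S_0$. This is a contradiction.

(iii). If a convex subset $B$ of a convex set $C$ meets $\ri C$, then $\ri B\subset\ri C$ \cite[Corollary 6.5.2]{CA}. So (ii) and Assumption \ref{a:basic}(ii) give $\ri\dom g\subset\ri\Omega\subset\ri\dom\varphi$. The sum rule \cite[Theorem 23.8]{CA} therefore applies to $g+\eps\varphi$.
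\end{proof}

We can now state the main result. If $S_\varphi=\emptyset$, then $S_0$ meets neither $\SG$ nor $S_\eps$, so nothing is lost by assuming that $S_\varphi$ has a point.

\begin{thm}\label{t:main}
Let Assumptions \ref{a:basic} and \ref{a:rec} hold, and let $\xbar\in S_\varphi$.
\begin{enumerate}[(i)]
\item The number $1/\eps^*$ is the infimum of the Lagrange multipliers at $\xbar$, and also the infimum of the weights of certificates at $\xbar$. Every $\lambda>1/\eps^*$ is both a multiplier and the weight of a certificate. So is $\lambda=1/\eps^*$ if $0<\eps^*<\infty$ and $F(Y(\xbar))$ is compact. This set is compact if $F$ is coercive or paramonotone.

\item The following are equivalent:
\begin{enumerate}[(a)]
\item the regularization \eqref{e:PG} is exact;
\item there is a Lagrange multiplier at $\xbar$;
\item there is a certificate at $\xbar$;
\item for every neighborhood $U$ of $\xbar$, there is a certificate at $\xbar$ with at most $n$ points, all of them in $U$.
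\end{enumerate}

\item Suppose that there is a certificate at $\xbar$ with weight $\lambda>0$ and barycenter $\ybar$. Then, for all $\eps\in(0,1/\lambda)$ and $x_\eps\in S_\eps$,
\begin{equation}\label{e:value}
0\le\varphi^*-\varphi(x_\eps)\le\frac{\eps\lambda}{1-\eps\lambda}\bigl(\varphi(\ybar)-\varphi^*\bigr).
\end{equation}
If $\varphi-\frac\rho2\|\cdot\|^2$ is convex for some $\rho>0$, then also
\begin{equation}\label{e:dist}
\|x_\eps-\xbar\|^2\le\frac{2\eps\lambda}{\rho(1-\eps\lambda)}\bigl(\varphi(\ybar)-\varphi^*\bigr).
\end{equation}

\item Let $F$ be paramonotone. Then $S_0\cap S_\eps=S_0\cap\SG$ for every $\eps>0$. Moreover, $S_\eps=\SG=S_\varphi$ for $0<\eps<\eps^*$, and $S_0\cap S_\eps=\emptyset$ for $\eps>\eps^*$.
\end{enumerate}
\end{thm}

\begin{proof}
(i). By \eqref{e:easy}, the weight of a certificate is a multiplier. If $\lambda$ is a multiplier, then the subgradient inequalities in \eqref{e:mult} give $\varphi(x)-\varphi^*\ge-\lambda G(x)$ for $x\in\dom g$. So \eqref{e:pen} holds whenever $\eps\lambda\le1$, and therefore $\lambda\ge1/\eps^*$.

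Conversely, let $\lambda>1/\eps^*$ and choose $\eps\in(1/\lambda,\eps^*)$. By Lemma \ref{l:FT} and Proposition \ref{p:subdiff}(iii), there is $v\in\partial\varphi(\xbar)$ with $-\eps v\in\partial g(\xbar)$. Proposition \ref{p:subdiff}(i) with $t=1/(\eps\lambda)$ gives $-v/\lambda\in H(\xbar)$. This is a certificate of weight $\lambda$. If $F(Y(\xbar))$ is compact and $0<\eps^*<\infty$, the same argument works with $\eps=\eps^*$ and $t=1$.

If $F$ is coercive, then $Y(\xbar)$ is bounded, so $F(Y(\xbar))$ is compact. For the paramonotone case, note that every $y\in Y(\xbar)$ satisfies
\begin{equation}\label{e:null}
0\le\ip{F(\xbar)}{y-\xbar}\le\ip{F(y)}{y-\xbar}=0 .
\end{equation}
So $F(Y(\xbar))=\{F(\xbar)\}$ if $F$ is paramonotone.\hfill$\triangle$

\medskip
(ii). By (i) and Lemma \ref{l:FT}, each of (a), (b) and (c) says that $\eps^*>0$. Clearly (d) implies (c). For the converse, assume that $\xbar=0$, let $(\theta_i,y_i)$ be a certificate, and choose $t\in(0,1]$ so small that all $ty_i$ lie in $U$. The points $(y_i,F(y_i))$ belong to $Z$. By Lemma \ref{l:Z}(ii) and (iii),
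\[
ty_i\in Y(0)\qquad\text{and}\qquad tF(y_i)\in F(ty_i)+N_\Omega(0).
\]
Hence the pairs $(\theta_i/t,ty_i)$ form a certificate. By Carath\'eodory's theorem for cones, $\sum_i(\theta_i/t)F(ty_i)$ is a nonnegative combination of at most $n$ of the vectors $F(ty_i)$.\hfill$\triangle$

\medskip
(iii). Let $(x_\eps,v_\eps)$ solve \eqref{e:GVI}, and put $\Delta\equiv\varphi^*-\varphi(x_\eps)$. With $y=\xbar$, the inequalities \eqref{e:chain} give
\begin{equation}\label{e:atxbar}
0\le\ip{F(\xbar)}{x_\eps-\xbar}\le\ip{F(x_\eps)}{x_\eps-\xbar}\le\eps\ip{v_\eps}{\xbar-x_\eps}\le\eps\Delta .
\end{equation}
Write the certificate as $v+\sum_i\theta_iF(y_i)+\nu=0$, where $v\in\partial\varphi(\xbar)$ and $\nu\in N_\Omega(\xbar)$. Using $y_i\in Y(\xbar)$, and then \eqref{e:chain} at each $y_i$, we obtain
\begin{align*}
\Delta\le\ip{v}{\xbar-x_\eps}&\le\sum_i\theta_i\ip{F(y_i)}{x_\eps-\xbar}=\sum_i\theta_i\ip{F(y_i)}{x_\eps-y_i}\\
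&\le\eps\lambda\ip{v_\eps}{\ybar-x_\eps}\le\eps\lambda\bigl(\varphi(\ybar)-\varphi^*+\Delta\bigr).
\end{align*}
This proves \eqref{e:value}. In the strongly convex case, $\Delta\ge\ip{v_\eps}{\xbar-x_\eps}+\frac\rho2\|x_\eps-\xbar\|^2$. The inner product is nonnegative by \eqref{e:atxbar}, and \eqref{e:dist} follows.\hfill$\triangle$

\medskip
(iv). The argument at \eqref{e:null} applies at every $x\in S_0$, so Proposition \ref{p:subdiff}(i) gives $\partial g(x)=F(x)+N_\Omega(x)$. By Proposition \ref{p:subdiff}(iii), a point of $S_0$ then lies in $\SG$ if and only if it lies in $S_\eps$. In view of Lemma \ref{l:FT}, it remains to show that $S_\eps\subset S_0$ for $\eps<\eps^*$.

Choose $\lambda\in(1/\eps^*,1/\eps)$. By (i) there is a certificate of weight $\lambda$. Since $F$ is constant on $Y(\xbar)$, the single pair $(\lambda,\xbar)$ is also a certificate. For $x_\eps\in S_\eps$, estimate \eqref{e:value} with $\ybar=\xbar$ gives $\Delta=0$, so all the terms in \eqref{e:atxbar} vanish. Paramonotonicity yields $F(x_\eps)=F(\xbar)$. Therefore
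\[
\ip{F(x_\eps)}{y-x_\eps}=\ip{F(\xbar)}{y-\xbar}\ge0\qquad\forall y\in\Omega,
\]
and $x_\eps\in S_0$.
\end{proof}

For coercive $F$, part (i) and Lemma \ref{l:FT} recover the statements of \cite[Theorem 17]{CDL} about \eqref{e:PG}. Condition (d) involves only the behavior of $F$, $\Omega$ and $\varphi$ near $\xbar$. Thus two problems that satisfy our assumptions and agree near $\xbar$ are either both exact or both inexact, although their dual gap functions may be very different.

If $F$ is differentiable, and monotone slightly beyond $\Omega$, then one point is enough.

\begin{cor}[certificates with one point]\label{c:one}
In the setting of Theorem \ref{t:main}, suppose that $F$ has a continuous monotone extension from $\Omega\cap B$ to a closed ball $B$ centered at $\xbar$, and that this extension is differentiable at $\xbar$. Then \eqref{e:PG} is exact if and only if
\[
0\in\partial\varphi(\xbar)+\lambda F(y)+N_\Omega(\xbar)\qquad\text{for some }\lambda\ge0\text{ and }y\in Y(\xbar).
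\]
\end{cor}
\begin{proof}
Only necessity needs proof. Let $\xbar=0$, and take a certificate whose points lie in the interior of $B$. If its weight $\lambda$ is zero, take $y=0$. Otherwise let $\ybar$ be its barycenter. Let $\widetilde F$ be the extension minus $F(0)$, let $J$ be its derivative at $0$, and let $\widetilde Z$ and $\widetilde D$ be the sets of Lemma \ref{l:Z} for the pair $(\widetilde F,B)$.

By \eqref{e:null}, $\ip{F(0)}{y_i}=0$ and $(y_i,\widetilde F(y_i))\in\widetilde Z$. Lemma \ref{l:Z}(ii) gives $\widetilde F(ty_i)=t\widetilde F(y_i)$ for $t\in[0,1]$, so $\widetilde F(y_i)=Jy_i$. The matrix $J+J^T$ is positive semidefinite and $\ip{Jy_i}{y_i}=0$. Hence its kernel contains every $y_i$, and $\ip{J\ybar}{\ybar}=0$. Since $(\ybar,J\ybar)\in\conv\widetilde Z\subset\widetilde D$, Lemma \ref{l:Z}(i) shows that $\widetilde F(\ybar)=J\ybar$. Thus $\ybar\in Y(0)$ and $\lambda F(\ybar)=\sum_i\theta_iF(y_i)$.
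\end{proof}

\section{Regularizing $G$ with $\varphi$: locality and its limits}\label{s:G}

The locality in Theorem \ref{t:main}(ii) has a quantitative counterpart that does not involve $\varphi$. For $x\in\Omega$ and $r>0$ let
\[
G_r(x)\equiv\max\{\ip{F(y)}{x-y}\mid y\in\Omega,\ \|y-x\|\le r\}.
\]
Gap functions restricted to a ball were used by Nesterov \cite{Nes}, and inequality \eqref{e:radial} below is the analogue of the monotonicity of the normalized duality gap in \cite{AHLL}. We have $0\le G_r\le G$ on $\Omega$. No reverse inequality holds pointwise: for the rotation $F(x)=(x_2,-x_1)$ on $\R^2$, one has $G=+\infty$ off the origin. A reverse inequality does hold if the point is allowed to move a little.

\begin{thm}\label{t:compare}
Let Assumptions \ref{a:basic}(i) and \ref{a:rec} hold. There is $\kappa>0$ such that, for all $x\in\Omega$ and $r>0$,
\begin{equation}\label{e:compare}
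\min_{x'\in\Omega}\bigl\{G(x')+\|x'-x\|\bigr\}\le\Bigl(1+\frac{\kappa(1+\|x\|)}{r}\Bigr)G_r(x).
\end{equation}
\end{thm}
\begin{proof}
A translation only changes $\kappa$, so assume that $0\in S_0$. We first show that
\begin{equation}\label{e:radial}
\ip{u}{x-y}\le\bigl(1+\|y-x\|/r\bigr)G_r(x)\qquad\forall(y,u)\in\Gamma .
\end{equation}
The left side is at most $\ip{F(y)}{x-y}$, which settles the case $\|y-x\|\le r$. Otherwise put $t=r/\|y-x\|$ and $y_t=x+t(y-x)$. Monotonicity gives $\ip{F(y)}{x-y}\le\ip{F(y_t)}{x-y}\le G_r(x)/t$, and \eqref{e:radial} follows.

Let $h$ be the infimal convolution of $g$ and the norm. Since $g$ is nonnegative and lower semicontinuous, the infimum is attained, and $h(x)$ is the left side of \eqref{e:compare}. The function $h$ is finite, convex and nonnegative. Its conjugate is $g^*$ plus the indicator function of the unit ball. Any $p\in\partial h(x)$ therefore satisfies
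\[
\|p\|\le1,\qquad h(x)=\ip{p}{x}-g^*(p),\qquad g^*(p)\le\|x\| .
\]
Apply Lemma \ref{l:moment} to $p$. By \eqref{e:rep}, \eqref{e:radial} and \eqref{e:moment},
\[
h(x)\le\liminf_k\sum_i\mu_i^k\ip{u_i^k}{x-y_i^k}\le\Bigl(1+\frac{\|x\|+\kappa_0(2+\|x\|)}{r}\Bigr)G_r(x).\qedhere
\]
\end{proof}

We next show that no weaker condition on the shape of $S_0$ can replace Assumption \ref{a:rec} in Theorem \ref{t:main}, even for affine operators and Tikhonov regularizers. Here and in Section \ref{s:eg}, when $\varphi=\frac12\|\cdot-x^0\|^2$, the operator in \eqref{e:GVI} is continuous and strongly monotone, so $S_\eps$ consists of a single point $x_\eps$.

\begin{thm}\label{t:optimal}
Let $S\subset\R^m$ be a nonempty closed convex set whose recession cone is not a subspace, and let $k\ge1$ be an integer. There are a closed convex set $\Omega\subset\R^{m+2}$, an affine monotone mapping $F$ and a regularizer $\varphi=\frac12\|\cdot-x^0\|^2$ such that
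\begin{enumerate}[(i)]
\item $S_0=\{(0,0)\}\times S$;
\item \eqref{e:PG} is exact with $\eps^*=\infty$, but there is no Lagrange multiplier;
\item $d(x_\eps,S_0)\ge\tau\eps^{1/(2k-1)}$ for some $\tau>0$ and all $\eps\in(0,1]$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $s_0\in S$, and $d\in S^\infty$ with $-d\notin S^\infty$. Some point $s_0-td$ with $t>0$ lies outside $S$. Separating it strictly from $S$ gives a vector $b$ such that $\ip{b}{\cdot}$ is bounded below on $S$ and $\ip{b}{d}>0$. So, for a suitable $\beta$, the function $l(s)\equiv\ip{b}{s}+\beta$ satisfies $l\ge1$ on $S$ and $\sup_Sl=\infty$. Define
\[
\Omega\equiv\{(a,c,s)\mid a\ge c^{2k},\ s\in S\},\qquad F(a,c,s)\equiv(l(s),0,-ab),\qquad x^0\equiv(0,-1,s_0).
\]
The linear part of $F$ is skew-symmetric, so $F$ is monotone. A direct computation gives
\begin{equation}\label{e:Gcounter}
G(a,c,s)=\sup\{a\,l(s')-a'l(s)\mid a'\ge0,\ s'\in S\}.
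\end{equation}
On $\Omega$ this equals $0$ if $a=0$ and $+\infty$ if $a>0$. This proves (i), and shows that $\SG=S_\varphi=\{\xbar\}$ for every $\eps>0$, where $\xbar=(0,0,s_0)$.

By \eqref{e:Gcounter}, $G$ does not depend on $c$, so its subgradients have zero second coordinate. The same is true of the vectors in $N_\Omega(\xbar)=\R_-\times\{0\}\times N_S(s_0)$. As $\nabla\varphi(\xbar)=(0,1,0)$, there is no multiplier. This proves (ii).

For (iii), write $x_\eps=(a,c,s)$ and $T\equiv l(s)+\eps a\ge1$. The pair $(a,c)$ minimizes $(a',c')\mapsto Ta'+\eps(1+c)c'$ subject to $a'\ge(c')^{2k}$. Hence $2kTc^{2k-1}=-\eps(1+c)$. Since $\varphi(x_\eps)\le\varphi^*$, the points $x_\eps$ are bounded, so $T\le M$ for some $M$ and all $\eps\le1$. Thus either $|c|\ge\frac12$ or $|c|^{2k-1}\ge\eps/(4kM)$. It remains to note that $d(x_\eps,S_0)\ge|c|$.
\end{proof}

\section{Regularizing $F$ with $\partial\varphi$: error bounds}\label{s:F}

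When no multiplier exists, the extent of the failure is measured by
\[
\omega(\lambda)\equiv\varphi^*-\inf_{x\in\Omega}\{\varphi(x)+\lambda G(x)\}\ge0\qquad(\lambda>0).
\]
If $S_\varphi\neq\emptyset$, then by Lemma \ref{l:FT} we have $\omega(\lambda)=0$ if and only if $\lambda\ge1/\eps^*$. The next result shows that $\omega$ controls the direct regularization from both sides. Following \cite{CDL}, we call $S_0$ \emph{weakly sharp of order} $\gamma\ge1$ if $G\ge\alpha\,d(\cdot,S_0)^\gamma$ on $\Omega$ for some $\alpha>0$.

\begin{thm}\label{t:rates}
Let Assumptions \ref{a:basic} and \ref{a:rec} hold, and let $\varphi$ be finite on $\R^n$ with bounded sublevel sets. There is $\tau>0$ such that the following hold for all $\eps\in(0,1]$ and $x_\eps\in S_\eps$.
\begin{enumerate}[(i)]
\item For every $\lambda>0$,
\[
\omega(1/\eps)\le\varphi^*-\varphi(x_\eps)\le\omega(\lambda)+\tau(1+\lambda)\eps .
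\]
In particular, if $s>0$ and $\omega(\lambda)=O(\lambda^{-s})$ as $\lambda\to\infty$, then $\varphi^*-\varphi(x_\eps)=O(\eps^{s/(s+1)})$.
\item If $S_0$ is weakly sharp of order $\gamma$, then $d(x_\eps,S_0)\le\tau\eps+(\tau\eps/\alpha)^{1/\gamma}$.
\end{enumerate}
\end{thm}
\begin{proof}
For $y\in\Omega$, the inequalities \eqref{e:chain} give
\[
G(y)\ge\ip{F(x_\eps)}{y-x_\eps}\ge\eps\bigl(\varphi(x_\eps)-\varphi(y)\bigr).
\]
This is the lower bound in (i).

All the points $x_\eps$ lie in the compact set $\{\varphi\le\varphi^*\}$, on which the subgradients of $\varphi$ have norm at most some $M$. By \eqref{e:chain}, $G_1(x_\eps)\le M\eps$. Theorem \ref{t:compare} with $r=1$ then provides a point $x'\in\Omega$ with
\[
G(x')+\|x'-x_\eps\|\le\tau_1\eps,
\]
where $\tau_1$ depends on neither $\eps$ nor $x_\eps$. Part (ii) follows for any $\tau\ge\tau_1$. Finally, $x'$ and $x_\eps$ lie in a fixed ball, on which $\varphi$ has some Lipschitz constant $M'$. Therefore
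\[
\varphi(x_\eps)\ge\varphi(x')-M'\tau_1\eps\ge\varphi^*-\omega(\lambda)-(\lambda+M')\tau_1\eps .
\]
This is the upper bound in (i). For the last claim there, take $\lambda=\eps^{-1/(s+1)}$.
\end{proof}

In \cite[Section 4.3]{CDL}, the bound $d(x_\eps,S_0)=O(\eps^{1/(\gamma-1)})$ is proved for coercive $F$ and differentiable $\varphi$, under a growth condition stronger than weak sharpness of order $\gamma>1$. Part (ii) states what weak sharpness alone gives. Example \ref{eg:gamma} shows that its exponent cannot be improved.

\section{Illustration and Conclusion}\label{s:eg}

\subsection{Examples}

\begin{eg}[the order in Theorem \ref{t:main}(iii) is attained]\label{eg:sqrt}
Let $K\equiv\{(a,b,c)\mid a,b\ge0,\ c^2\le2ab\}$, a self-dual cone. For $x=(a,b,c,p,q)\in\R^5$ define
\[
\Omega\equiv K\times\R\times\R_+,\qquad F(x)\equiv(p,\,b^3,\,q,\,p^3-a,\,-c),\qquad\varphi(x)\equiv\tfrac12\|x-e_3+e_5\|^2,
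\]
where $e_j$ are the standard basis vectors. The mapping $F$ is monotone, being the sum of a skew-symmetric linear map and the gradient of $(b^4+p^4)/4$. The dual cone of $\Omega$ is $\Omega^*=K\times\{0\}\times\R_+$.

\begin{itemize}
\item $S_0=\{0\}$, and $F$ is not coercive.

\emph{Proof.} Clearly $0\in S_0$. Any solution satisfies $F(x)\in\Omega^*$ and $0=\ip{F(x)}{x}=b^4+p^4$. So $b=p=0$, and then $c=0$ and $a=p^3=0$. Finally, $(0,0,q)\in K$ gives $q=0$. Coercivity fails because $\ip{F(te_5)}{te_5}=0$ for all $t\ge0$.\hfill$\triangle$

\item $\SG=\{0\}$ for every $\eps>0$.

\emph{Proof.} For $t>0$ we have $te_5\in Y(0)$ and $\nabla\varphi(0)+t^{-1}F(te_5)=e_5\in-N_\Omega(0)$. This is a certificate of weight $1/t$, so $\eps^*=\infty$.\hfill$\triangle$

\item $\|x_\eps\|>\sqrt\eps/5$ for every $\eps\in(0,1]$.

\emph{Proof.} Write $x_\eps=(a,b,c,p,q)$. The vector $T\equiv F(x_\eps)+\eps\nabla\varphi(x_\eps)$ is
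\[
T=\bigl(p+\eps a,\ b^3+\eps b,\ q+\eps(c-1),\ p^3+\eps p-a,\ \eps(q+1)-c\bigr).
\]
It lies in $\Omega^*$, and $qT_5=0$. Suppose that $r\equiv\|x_\eps\|\le\sqrt\eps/5$. Then $r^3+\eps r\le\frac32\eps r$. So $T_2\le\frac32\eps r$, and $T_4=0$ gives $a\le\frac32\eps r$. Hence $c^2\le2ab\le3\eps r^2<\eps^2/4$. It follows that $T_5>0$, so $q=0$ and $|T_3|=\eps(1-c)>\eps/2$. But $T_1\le2r$, and therefore $T_3^2\le2T_1T_2\le6\eps r^2<\eps^2/4$. This is a contradiction.\hfill$\triangle$
\end{itemize}
By the proof of Theorem \ref{t:main}(iii), we also have $\varphi^*-\varphi(x_\eps)\ge\frac12\|x_\eps\|^2>\eps/50$. So both \eqref{e:value} and \eqref{e:dist} have the right order, even for a polynomial operator with a unique solution.
\end{eg}

\begin{eg}[both hypotheses of Theorem \ref{t:main}(iv) are needed]
For $F(x)=(x_2,-x_1)$ on $\R^2$ and $\varphi(x)=|x_1|$, we have $S_0=\{0\}$ and $\eps^*=\infty$. However, $S_\eps=\{0\}\times[-\eps,\eps]$. So paramonotonicity cannot be dropped.

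Next let $\Omega=\R\times[2,\infty)$ and $F(a,p)=(2a\ln p,\,-a^2/p)$. The symmetric part of the Jacobian is diagonal, with entries $2\ln p$ and $a^2/p^2$. So $F$ is monotone, and $\ip{F(x)-F(y)}{x-y}=0$ with $x\ne y$ forces both points onto the half-line $a=0$, where $F$ vanishes. Thus $F$ is paramonotone. Testing with $y=(a/2,p')$ and letting $p'\to\infty$ shows that $G(a,p)=+\infty$ for $a\ne0$. Hence $S_0$ is that half-line, and Assumption \ref{a:rec} fails.

For $\varphi=\frac12\|\cdot-(1,2)\|^2$ we have $\xbar=(0,2)$ and $\partial G(\xbar)\supset\R\times\{0\}$, so every $\lambda>0$ is a multiplier. But $F(Y(\xbar))=\{0\}$, and $-\nabla\varphi(\xbar)=(1,0)\notin N_\Omega(\xbar)$. So there is no certificate, and $S_0\cap S_\eps=\emptyset$ for all $\eps>0$.
\end{eg}

\begin{eg}[the exponents in Theorem \ref{t:rates} are attained]\label{eg:gamma}
Let $\gamma>1$, $\Omega=[-1,1]\times[0,1]$ and
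\[
F(a,b)=\bigl(\gamma b|a|^{\gamma-1}\sgn a,\ -|a|^\gamma\bigr),\qquad\varphi(a,b)=\tfrac12(a-1)^2+\tfrac12(b+1)^2 .
\]
The mapping $F$ is monotone, being the saddle operator of the convex-concave function $b|a|^\gamma$. It vanishes where $a=0$, and testing with $y=(a/2,1)$ gives $G(a,b)\ge\gamma2^{-\gamma}|a|^\gamma$. So $S_0=\{0\}\times[0,1]$ is weakly sharp of order $\gamma$. Since $\varphi(a,b)-\varphi^*\ge-|a|$ on $\Omega$, we also get $\omega(\lambda)=O(\lambda^{-s})$ with $s=1/(\gamma-1)$.

For small $a>0$, define $b>0$ by $\gamma b(1+b)=a(1-a)$, and put $\eps=a^\gamma/(1+b)$. Then $F+\eps\nabla\varphi$ vanishes at $(a,b)$, and every small $\eps>0$ arises in this way. As $\eps\to0$, we obtain
\[
d(x_\eps,S_0)=a\sim\eps^{1/\gamma},\qquad\varphi^*-\varphi(x_\eps)\sim(1-1/\gamma)\,\eps^{1/\gamma},
\]
and $1/\gamma=s/(s+1)$.
\end{eg}

\subsection{Conclusion}

The equivalence between exact regularization and Lagrange multipliers does not depend on the growth of the operator. It holds whenever the solution set is compact up to a subspace, and every other shape of solution set admits a counterexample. In this class, exactness is decided by finitely many values of $F$ near the selected solution. The same values bound the error of the direct regularization, with the optimal order.

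Two limitations remain. The constant in Theorem \ref{t:compare} comes from a compactness argument, so it is not explicit and the proof is confined to finite dimensions. Also, for operators that are not paramonotone, we have bounded the error of the direct regularization but have not characterized when all of $S_\eps$ lies in $S_0$.

\begin{thebibliography}{99}

\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu and M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.} 201 (2023), 133--184.

\bibitem{BT} G. Bigi and R. Tomassini. Approximation and exact penalization in simple bilevel variational problems. arXiv:2510.18682 (2025).

\bibitem{BD} J. M. Borwein and J. Dutta. Maximal monotone inclusions and Fitzpatrick functions. \emph{J. Optim. Theory Appl.} 171 (2016), 757--784.

\bibitem{CDL} C. Charitha, J. Dutta and D. R. Luke. Lagrange multipliers, (exact) regularization and error bounds for monotone variational inequalities. \emph{Math. Program.} 161 (2017), 519--549. Numbering refers to arXiv:1410.3695.

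\bibitem{DDDP} S. Dempe, N. Dinh, J. Dutta and T. Pandit. Simple bilevel programming and extensions, Part I: Theory. arXiv:1912.06376 (2019).

\bibitem{DESSS} P. Dvurechensky, A. Ebner, J. C. Schnebel, S. Shtern and M. Staudigl. Stochastic variance reduced extragradient methods for solving hierarchical variational inequalities. arXiv:2602.13510 (2026).

\bibitem{FP} F. Facchinei and J.-S. Pang. \emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}. Springer, New York, 2003.

\bibitem{Fitz} S. Fitzpatrick. Representing monotone operators by convex functions. \emph{Proc. Centre Math. Anal. Austral. Nat. Univ.} 20 (1988), 59--65.

\bibitem{FT} M. P. Friedlander and P. Tseng. Exact regularization of convex programs. \emph{SIAM J. Optim.} 18 (2007), 1326--1350.

\bibitem{HLZ} A. Hantoute, M. A. L\'opez and C. Z\u{a}linescu. Subdifferential calculus rules in convex analysis: a unifying approach via pointwise supremum functions. \emph{SIAM J. Optim.} 19 (2008), 863--882.

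\bibitem{MZ} P. Marcotte and D. Zhu. Weak sharp solutions of variational inequalities. \emph{SIAM J. Optim.} 9 (1998), 179--189.

\bibitem{Minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29 (1962), 341--346.

\bibitem{Nes} Yu. Nesterov. Dual extrapolation and its applications to solving variational inequalities and related problems. \emph{Math. Program.} 109 (2007), 319--344.

\bibitem{CA} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, Princeton, 1970.

\bibitem{VA} R. T. Rockafellar and R. J.-B. Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{ZWX} J. Zhang, C. Wan and N. Xiu. The dual gap function for variational inequalities. \emph{Appl. Math. Optim.} 48 (2003), 129--148.

\end{thebibliography}

\end{document}
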